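# Sharp Fourier Tail Bounds for Monotone DNF, and for DNF under Worst-Case Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mansour proved that, under the uniform distribution, a DNF with terms of size $d$ can be approximated to squared error $\varepsilon$ in degree $20d\log\frac4\varepsilon$, and that degree $\frac12 d\log\frac1\varepsilon$ can be necessary. We find the exact leading constant, as $\varepsilon\to0$, in several settings, by giving examples together with inequalities that match them.

For monotone DNF under the uniform distribution the constant is $\frac12+O(\frac1d)$. We compute it for every $d$ and every bias. For arbitrary DNF, in the worst case over product distributions, it is exactly $1$. For arbitrary DNF under the uniform distribution we raise the lower bound from $\frac12$ to $\log_32=0.63\ldots$ and lower the upper bound from $20$ to $1$. The value $\log_32$ is exact for $d$-partite DNF, and for all DNF when $d=2$. For unrestricted DNF under the uniform distribution with $d\ge3$, the gap between $\log_32$ and $1$ remains.

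## 1 INTRODUCTION

The high-degree Fourier coefficients of a narrow DNF carry very little weight. Linial, Mansour and Nisan [LMN93] derived this phenomenon from Håstad's switching lemma [Has86], and it is the first of the two ingredients in Mansour's learning algorithm [Man95]. For terms of size $d$, Lemma 3.2 of [Man95] shows that degree $20d\log\frac4\varepsilon$ suffices for squared error $\varepsilon$. Theorem 4.3 there shows that an OR of parities can require degree $\frac12d\log\frac1\varepsilon$. The appendix gives a lower bound for a read-once DNF that is smaller by a factor of $\log\log\frac1\varepsilon$.

The constant in these statements sits in an exponent. They place the largest possible weight above degree $k$ between roughly $4^{-k/d}$ and $1.035^{-k/d}$. We ask what the true base is, and which formulas attain it.

Sharp constants are known for simpler quantities. Following Boppana [Bop97] and Traxler [Tra09], Amano [Ama11] showed that the mean of the spectral degree is at most $d$. Paturi, Pudlák and Zane [PPZ97] found the sharp exponential tail of the sensitivity. The sensitivity and the spectral degree have the same first two moments, but not the same higher ones. Gopalan, Servedio, Tal and Wigderson [GSTW16] study the problem of passing from one tail to the other.

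Later work on Fourier tails [Tal17] and on correlation with parity [IMP12, Has14] treats circuits of any constant depth, up to constant factors in the exponent. Non-uniform product distributions were treated in [FJS91], with bounds that depend on the biases, and in [BOW10], through noise sensitivity. We know of no earlier determination of the base for any class below with $d\ge2$.

Our main result is that, for each class in the following table, the largest possible weight at degrees $k$ and above decays like $\rho^{-k}$. The degree needed for error $\varepsilon$ is therefore $(c+o(1))\,d\log\frac1\varepsilon$, where $c=1/(d\log\rho)$.

| DNF with terms of size at most $d$ | distribution | $\rho$ | $c$ |
|---|---|---|---|
| arbitrary | worst-case product | $2^{1/d}$ | $1$ |
| monotone | uniform bits | $2^{1+1/d}-1$ | $\frac12+O(\frac1d)$ |
| monotone | bits of bias $p$ | $\frac{2^{1/d}-p}{1-p}$ | tends to $1-p$ as $d\to\infty$ |
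| $d$-partite | uniform bits | $3^{1/d}$ | $\log_32$ |
| arbitrary, with $d=2$ | uniform bits | $\sqrt3$ | $\log_32$ |

So the constant $\frac12$ of [Man95] is not the truth for general DNF. For large $d$ it is the truth for monotone DNF, where read-once formulas attain it. The constant $20$ can be replaced by $1$ under all product distributions at once, and in that generality by nothing smaller.

We do not fully settle the case of arbitrary DNF under the uniform distribution. For $d\ge3$ we prove only that the constant lies between $\log_32$ and $1$, and we conjecture that the lower bound is correct. Our results concern degree. They do not decide Mansour's conjecture on the number of coefficients.

The upper bounds do not use the switching lemma. Their source is the following fact. Erase each coordinate of the input with probability $1-2^{-1/d}$. Then the indicator that the DNF is false has an exactly unbiased estimator, with values in $[-1,1]$, that sees only the surviving coordinates.

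Several ingredients have precedents. Removing the terms of a DNF one at a time is a standard device, used for example in [Baz09, Raz09]. Lecomte and Tan [LT21] bound Fourier coefficients through the ways in which terms can cover a set. A signed expansion of a restricted CNF is used by Gheorghiu [Ghe26, Section 6.1]. Estimation from erased samples is the subject of population recovery [DRWY12].

Our examples are built from the same blocks as those of [Has86, Man95], namely parities and ANDs. The gain comes from choosing the number of blocks differently and counting whole levels of the spectrum.

Section 2 fixes notation. Section 3 states the main theorem and derives it from two lemmas. Section 4 proves the upper bounds and Section 5 constructs the examples. Appendix A treats terms of size two.

## 2 NOTATION

Logarithms are to base $2$.

### 2.1 FOURIER TRANSFORM

Let $x=(x_1,\dots,x_n)$ have independent coordinates, each taking finitely many values. Every real function $h$ of $x$ has an orthogonal decomposition $h=\sum_{S\subseteq[n]}h_S$. Here $h_S$ depends only on $x_S$ and has mean zero in each coordinate of $S$ (see [OD14, Chapter 8]). For uniform bits, $h_S=\hat h(S)\chi_S$. For every $K\subseteq[n]$,

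$$E[h\mid x_K]=\sum_{S\subseteq K}h_S .$$

The *degree* of $h$ is the largest $|S|$ with $h_S\neq0$. Writing $\|h\|^2=E[h^2]$, we define

$$\mathrm{Tail}_k(h)=\sum_{|S|\ge k}\|h_S\|^2,\qquad V_\rho(h)=\sum_S\rho^{|S|}\|h_S\|^2 .$$

A function $h'$ *$\varepsilon$-approximates* $h$ if $\|h-h'\|^2\le\varepsilon$. Such an $h'$ of degree at most $D$ exists exactly when $\mathrm{Tail}_{D+1}(h)\le\varepsilon$.

### 2.2 DNF

A *term* is a conjunction of conditions $x_i=a_i$ on distinct coordinates. Its *size* is the number of conditions. A *$d$-DNF* is an OR of any number of terms of size at most $d$.

We attach two functions to a DNF. Its *indicator* $g$ is $1$ when no term is satisfied and $0$ otherwise. Its $\pm1$ version is $f=2g-1$. For $k\ge1$ we have $\mathrm{Tail}_k(f)=4\,\mathrm{Tail}_k(g)$.

A DNF on bits is *monotone* if all its conditions have the form $x_i=1$. A DNF is *$d$-partite* if the coordinates can be split into parts $I_1,\dots,I_d$ so that each term uses at most one coordinate from each part.

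### 2.3 THE FOUR CLASSES

Fix $d\ge1$. Each of the following classes consists of formulas together with distributions, on any number of variables. Each comes with a number $\rho\ge2^{1/d}$.

- **(a)** All $d$-DNF under all product distributions, with $\rho=2^{1/d}$.
- **(b)** Monotone $d$-DNF on bits with $\Pr[x_i=1]=p$, for a fixed $0<p<1$, with $\rho=(2^{1/d}-p)/(1-p)$.
- **(c)** $d$-partite DNF under the uniform distribution on $\mathbf Z_q^n$, for a fixed $q\ge2$, with $\rho=(2+\frac1{q-1})^{1/d}$.
- **(d)** For $d=2$, all $2$-DNF on uniform bits, with $\rho=\sqrt3$.

## 3 THE MAIN RESULTS

**Theorem 3.1** *For each of the classes (a)–(d) and every integer $k\ge d$,*

$$\frac1{20}\sqrt{\frac dk}\;\rho^{-k-2d}\;\le\;\sup_f\,\mathrm{Tail}_k(f)\;\le\;4\rho^{-k},$$

*where the supremum is over the class. The upper bound holds for all $k\ge1$.*

Except in class (b) with $p>\frac12$, we have $\rho^{2d}\le16$. The two sides then differ by a factor $O(\sqrt{k/d})$, with an absolute constant.

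The theorem rests on two lemmas. The first is proved in Section 4 and Appendix A.

**Lemma 3.2** *In each of the classes (a)–(d), every indicator $g$ satisfies $V_\rho(g)\le1$.*

The second, proved in Section 5, supplies the examples.

**Lemma 3.3** *For every integer $k\ge d$, each of the classes (b), (c), (d) contains a formula with*

$$\mathrm{Tail}_k(f)\ge\frac1{20}\sqrt{\frac dk}\;\rho^{-k-2d}.$$

*In class (b) the formula is read-once. If moreover $p=\frac12$, it has at most $9\cdot2^dk/d$ terms.*

**Proof of Theorem 3.1:** By Lemma 3.2,

$$\mathrm{Tail}_k(f)=4\,\mathrm{Tail}_k(g)\le4\rho^{-k}V_\rho(g)\le4\rho^{-k}.$$

Lemma 3.3 gives the lower bound in classes (b), (c) and (d). Class (a) contains class (b) for every $p$, and $(2^{1/d}-p)/(1-p)\to2^{1/d}$ as $p\to0$. This gives the lower bound in class (a). $\Box$

We now restate the theorem in terms of degree.

**Corollary 3.4** *Fix one of the classes (a)–(d) and let $0<\varepsilon\le1$. Let $D$ be the least integer such that every $f$ in the class has an $\varepsilon$-approximation of degree at most $D$. Then*

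$$\frac{\log\frac1\varepsilon-\frac12\log\log\frac8\varepsilon-5}{\log\rho}-3d\;\le\;D\;\le\;\frac{\log\frac4\varepsilon}{\log\rho}.$$

**Proof:** The upper bound is immediate from Theorem 3.1. For the lower bound let $k=\max(D+1,d)$. Since $1/\log\rho\le d$, we have $k\le D+d\le d\log\frac8\varepsilon$. Every $f$ in the class has $\mathrm{Tail}_k(f)\le\varepsilon$, so Theorem 3.1 gives

$$\varepsilon\ge\tfrac1{20}\left(\log\tfrac8\varepsilon\right)^{-1/2}\rho^{-D-3d}.$$

Taking logarithms completes the proof. $\Box$

The setting of [Man95], arbitrary $d$-DNF on uniform bits, contains class (c) with $q=2$ and is contained in class (a). This gives the following.

**Corollary 3.5** *Let $0<\varepsilon\le1$. On uniform bits, every $d$-DNF has an $\varepsilon$-approximation of degree at most $d\log\frac4\varepsilon$. Some $d$-DNF requires degree at least $d\log_3\frac1\varepsilon-O(d\log\log\frac8\varepsilon)$.*

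For monotone DNF on uniform bits, $\rho=2^{1+1/d}-1$, and

$$\frac d2\le\frac1{\log\rho}\le\frac{d+1}2. \tag{1}$$

The left inequality is $2z-1\le z^2$ with $z=2^{1/d}$. For the right one put $y=(\ln2)/d$ and use $\ln\rho\ge2\frac{\rho-1}{\rho+1}=2(1-e^{-y})\ge\frac{2y}{1+y}$.

With (1) we can also express the answer through the number of terms.

**Corollary 3.6** *Let $\varepsilon\to0$ with $\log\frac1\varepsilon=o(\log m)$. On uniform bits, the least degree that suffices to $\varepsilon$-approximate every monotone DNF with at most $m$ terms is $(\frac12+o(1))\log m\log\frac1\varepsilon$.*

**Proof:** Delete the terms of size more than $d=\lceil\log(16m/\varepsilon)\rceil$. This changes $f$ by at most $\varepsilon/4$ in squared norm. By Corollary 3.4 and (1), the remaining formula has an $\varepsilon/4$-approximation of degree at most $\frac{d+1}2\log\frac{16}\varepsilon$. The triangle inequality gives the upper bound.

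For the lower bound put

$$L=\log\tfrac1\varepsilon,\qquad d=\left\lfloor\log\tfrac m{9L}\right\rfloor,\qquad k=\left\lfloor\tfrac d2(L-\log L-10)\right\rfloor .$$

Eventually $k\ge d\ge1$. Lemma 3.3 gives a monotone formula with at most $9L2^d\le m$ terms. Since $\rho\le4^{1/d}$, it has

$$\mathrm{Tail}_k(f)\ge\tfrac1{20}\cdot\tfrac1L\cdot\tfrac1{16}\cdot2^{10}L\varepsilon>\varepsilon .$$

It therefore requires degree at least $k=(\frac12-o(1))L\log m$. $\Box$

## 4 THE FOURIER TAIL BOUND

In this section we prove Lemma 3.2. Throughout, $z=2^{1/d}$.

We begin with a statement about set systems. Let $H$ be a finite list of subsets of $[n]$, and write $y^T=\prod_{i\in T}y_i$. Let $P_H$ be the multilinear polynomial that agrees with $\prod_{T\in H}(1-y^T)$ on $\{0,1\}^n$. On $[0,1]^n$ its value is a probability. The next lemma shows that it stays bounded some distance beyond that range.

**Lemma 4.1** *If all sets in $H$ have size at most $d$, then $|P_H(y)|\le1$ for every $y\in\{0,z\}^n$.*

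**Proof:** Expand a multilinear polynomial around the all-ones point, as $P=\sum_Sc_S\prod_{i\in S}(y_i-1)$, and define the norm

$$N(P)=\sum_S(z-1)^{|S|}|c_S| .$$

Clearly $|P(z,\dots,z)|\le N(P)$. The empty list has $P_H=1$, of norm $1$. We show that appending a set $T$ of size at most $d$ cannot increase the norm.

Write $P_H=A+B$, where $A$ collects the summands with $S\cap T=\emptyset$. Then $N(P_H)=N(A)+N(B)$. Also, $A$ is the result of setting $y_i=1$ in $P_H$ for all $i\in T$. The polynomial of the longer list is

$$P_H-y^TA=B+(1-y^T)A .$$

Indeed, this expression is multilinear, and on $\{0,1\}^n$ it agrees with $(1-y^T)P_H$.

Now

$$1-y^T=-\sum_{\emptyset\ne U\subseteq T}\ \prod_{i\in U}(y_i-1)$$

has norm $z^{|T|}-1\le1$, and it shares no variable with $A$. Hence the new norm is at most

$$N(B)+(z^{|T|}-1)N(A)\le N(P_H).$$

This proves the lemma at $y=(z,\dots,z)$.

For a general $y\in\{0,z\}^n$, let $K$ be the set of its nonzero coordinates. Setting the other variables to $0$ turns $P_H$ into the polynomial of the sublist of sets contained in $K$. The case already proved applies to that sublist. $\Box$

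The lemma gives the estimator described in the introduction.

**Lemma 4.2** *Let $g$ be the indicator of a $d$-DNF. Let $K$ contain each $i\in[n]$ independently with probability $1/z$. There is a function $\Phi(x,K)$ with values in $[-1,1]$, depending only on $K$ and $x_K$, such that $E_K[\Phi(x,K)]=g(x)$ for every $x$.*

**Proof:** Let $H(x)$ list the coordinate sets of the terms that $x$ satisfies, and put

$$\Phi(x,K)=P_{H(x)}(z\mathbf 1_K).$$

Lemma 4.1 gives $|\Phi|\le1$. Only sets contained in $K$ affect the value, and $x_K$ determines which terms on such sets are satisfied.

The coordinates of $z\mathbf 1_K$ are independent and have mean $1$. By multilinearity, $E_K\Phi=P_{H(x)}(1,\dots,1)$. This is $1$ if $H(x)$ is empty and $0$ otherwise, so it equals $g(x)$. $\Box$

**Lemma 3.2** *In each of the classes (a)–(d), every indicator $g$ satisfies $V_\rho(g)\le1$.*

**Proof:** *Class (a).* Let $u=\sum_Sz^{|S|}g_S$, and draw $K$ independently of $x$. By Lemma 4.2,

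$$V_z(g)=E[ug]=E[u\Phi]=E\big[\,E[u\mid x_K]\,\Phi\,\big].$$

Apply Cauchy–Schwarz and use $|\Phi|\le1$:

$$V_z(g)^2\le E_K\big\|E[u\mid x_K]\big\|^2=\sum_S\Pr[S\subseteq K]\,z^{2|S|}\|g_S\|^2=V_z(g).$$

Hence $V_z(g)\le1$.

*Class (b).* Let $H$ list the coordinate sets of all the terms, so that $g=P_H$ on $\{0,1\}^n$. Write $P_H(y)=\sum_Sa_S\prod_{i\in S}(y_i-p)$. Then $\|g_S\|^2=a_S^2\,(p(1-p))^{|S|}$.

Let $Y_1,\dots,Y_n$ be independent, each equal to $z$ with probability $p/z$ and to $0$ otherwise. Each has mean $p$ and variance $p(z-p)=\rho\,p(1-p)$. Therefore

$$V_\rho(g)=\sum_Sa_S^2\,(p(z-p))^{|S|}=E[P_H(Y)^2],$$

and this is at most $1$ by Lemma 4.1.

*Class (c).* Put $R=\rho^d=2+\frac1{q-1}$. The inequality of arithmetic and geometric means gives $\rho^{|S|}\le\frac1d\sum_{j}R^{|S\cap I_j|}$. So it suffices to show, for each $j$, that

$$\sum_SR^{|S\cap I_j|}\|g_S\|^2\le1 .$$

Let $g'$ be obtained from $g$ by fixing the coordinates outside $I_j$ at random. By Parseval's identity in those coordinates, the left side equals $E[V_R(g')]$.

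Each term has at most one coordinate in $I_j$. Hence $g'$ is either zero or a product $\prod_{i\in I_j}\mathbf 1[x_i\in A_i]$, and $V_R$ is multiplicative over such a product. A factor with mean $\alpha$ contributes

$$\alpha^2+R\alpha(1-\alpha)=1-(1-\alpha)\big(1-(R-1)\alpha\big). \tag{2}$$

Either $\alpha=1$, or $\alpha\le1-\frac1q=\frac1{R-1}$. In both cases (2) is at most $1$.

*Class (d)* is treated in Appendix A. $\Box$

The lower bound of [Man95, Theorem 4.3] exhibits one large coefficient. Lemma 4.2 shows that no argument of that kind can give a constant above $\frac12$.

**Corollary 4.3** *On uniform bits, every $d$-DNF satisfies $|\hat f(S)|\le2^{1-|S|/d}$ for all $S\ne\emptyset$.*

**Proof:** We have $\hat g(S)=E[\Phi\chi_S]$. For any $K$ that does not contain $S$, the expectation over $x$ vanishes. Hence $|\hat g(S)|\le\Pr[S\subseteq K]=2^{-|S|/d}$. $\Box$

Equality holds for an OR of disjoint parities of size $d$, with $S$ the set of all its variables.

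## 5 THE EXAMPLES

The construction has two steps. We show that a single block with $V_\rho=1$ can be amplified to give a heavy tail at every degree. We then exhibit such blocks.

The amplification uses an elementary estimate for random walks.

**Lemma 5.1** *Let $Z_t$ be the sum of $t$ independent copies of a random variable $Y$ with values in $\{0,\dots,d\}$ and mean $\nu>0$. For every integer $k\ge d$ there is a $t$ with $1\le t\le9k/\nu$ and*

$$\Pr[k\le Z_t<k+2d]\ge\frac1{75}\sqrt{\frac dk}.$$

**Proof:** Regard $Z_0,Z_1,\dots$ as one walk, and let $u$ be the first time at which it is at least $k$. Then $Z_u<k+d$. Put

$$t_-=\max\left(0,\left\lfloor\frac{k-4\sqrt{kd}}\nu\right\rfloor\right),\qquad t_+=\left\lceil\frac{k+6\sqrt{kd}}\nu\right\rceil,\qquad s=\left\lfloor\frac d{2\nu}\right\rfloor .$$

The variance of $Z_t$ is at most $t\nu d$. By Chebyshev's inequality, $\Pr[Z_{t_-}\ge k]\le\frac1{16}$. Likewise, with $M=t_+\nu$,

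$$\Pr[Z_{t_+}<k]\le\frac{Md}{(M-k)^2}\le\frac7{36}.$$

The last step uses that $M/(M-k)^2$ decreases for $M>k$, and that $k+6\sqrt{kd}\le7k$. So $t_-<u\le t_+$ with probability at least $\frac23$.

The increment $Z_{u+s}-Z_u$ is independent of $u$ and has mean at most $d/2$. It is therefore less than $d$ with probability at least $\frac12$. Thus, with probability at least $\frac13$, the walk lies in $[k,k+2d)$ for at least $s+1>\frac d{2\nu}$ of the times in $(t_-,t_++s]$.

Since $\nu\le d\le k$, the number of times in this interval is at most

$$\frac{10\sqrt{kd}}\nu+2+\frac d{2\nu}\le\frac{25\sqrt{kd}}{2\nu}.$$

By averaging, one of them has probability at least $\frac13\cdot\frac d{2\nu}\cdot\frac{2\nu}{25\sqrt{kd}}=\frac1{75}\sqrt{d/k}$. Finally, $t_++s\le(7k+d+d/2)/\nu\le9k/\nu$. $\Box$

**Lemma 5.2** *Let $\rho\ge1$, and consider a DNF on $d$ variables whose indicator $b$ is nonconstant and has $V_\rho(b)=1$. Put $\nu=\sum_S|S|\,\rho^{|S|}\|b_S\|^2$. For every integer $k\ge d$ there is a $t\le9k/\nu$ such that the OR of $t$ independent copies of this DNF has*

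$$\mathrm{Tail}_k(f)\ge\frac1{20}\sqrt{\frac dk}\;\rho^{-k-2d}.$$

**Proof:** Since $V_\rho(b)=1$, the formula

$$\Pr[Y=j]=\rho^j\sum_{|S|=j}\|b_S\|^2$$

defines a random variable with values in $\{0,\dots,d\}$. Its mean is $\nu>0$.

The indicator $g$ of the OR is the product of the $t$ copies of $b$. Its components are products of components of the copies, so its weight at degree $j$ is exactly $\rho^{-j}\Pr[Z_t=j]$. With $t$ from Lemma 5.1,

$$\mathrm{Tail}_k(f)\ge4\rho^{-k-2d}\,\Pr[k\le Z_t<k+2d]\ge\frac4{75}\sqrt{\frac dk}\,\rho^{-k-2d}. \qquad\Box$$

**Proof of Lemma 3.3:** It remains to find a suitable block in each class.

*Class (b).* Take the single term $x_1\wedge\dots\wedge x_d$, and put $\eta=p^d$. Then $\|b_\emptyset\|^2=(1-\eta)^2$, and $\|b_S\|^2=\eta\,p^{d-|S|}(1-p)^{|S|}$ for nonempty $S$. Since $p+(1-p)\rho=2^{1/d}$,

$$V_\rho(b)=1-2\eta+\eta\,\big(p+(1-p)\rho\big)^d=1 .$$

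An OR of disjoint copies of this term is monotone and read-once. Here $\nu=2\eta d\,(1-p2^{-1/d})$. For $p=\frac12$ this is at least $d2^{-d}$, which gives the bound on the number of terms.

*Class (c).* Take the condition $x_1+\dots+x_d\equiv0\pmod q$, written as a DNF with $q^{d-1}$ terms of size $d$. The sum is uniform given any proper subset of the variables. So $b$ has components only at degrees $0$ and $d$. Its mean is $\alpha=1-\frac1q$, and (2) gives

$$V_\rho(b)=\alpha^2+\rho^d\alpha(1-\alpha)=1 .$$

An OR of disjoint copies is $d$-partite: put the $j$-th variable of each copy in $I_j$.

*Class (d).* Use the previous block with $q=d=2$.

In each case Lemma 5.2 completes the proof. $\Box$

The proof shows where the examples of [Man95] lose. For parities on uniform bits, $Y=d$ with probability $\frac34$. The right number of blocks for degree $k$ is therefore about $\frac43\cdot\frac kd$, whereas [Man95] takes $\frac kd$. For a read-once DNF on uniform bits, the right number of terms is of order $2^dk/d$, whereas [Man95] takes $2^d$.

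## A TERMS OF SIZE TWO

Here we prove Lemma 3.2 for class (d). The indicator of a $2$-DNF is a $2$-CNF, that is, an AND of clauses with at most two literals each.

**Theorem A.1** *On uniform bits, every $\{0,1\}$-valued $2$-CNF $g$ satisfies $V_{\sqrt3}(g)\le1$.*

**Proof:** Let $\rho=\sqrt3$. We work with the inner product $\langle h,h'\rangle=\sum_S\rho^{|S|}\hat h(S)\hat h'(S)$ and its norm $|h|$, so that $|h|^2=V_\rho(h)$. This inner product is multiplicative over disjoint sets of variables. Put

$$\kappa=\frac{1+\rho}4,\qquad\theta=\frac{\rho-1}{\rho+1},\qquad\text{so that}\qquad2\kappa^2(1+\theta^2)=1 .$$

Regard a literal $\ell$ as a $\{0,1\}$-valued function. Then $|\ell|^2=\kappa$ and $\langle\ell,\bar\ell\rangle=-\kappa\theta$. If $g_0$ and $g_1$ are the restrictions of $g$ to the two values of a variable $x$, it follows that

$$|g|^2=\kappa\left(|g_0|^2+|g_1|^2-2\theta\langle g_0,g_1\rangle\right). \tag{3}$$

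We use induction on the number of variables. With no variables, $g$ is $0$ or $1$ and the claim holds.

If $g$ implies a literal $\ell$, then $g$ is $\ell$ times a $2$-CNF on the other variables, and so $|g|^2\le\kappa<1$. Assume from now on that $g$ implies no literal. Write it with distinct clauses, each having two literals on different variables.

Suppose that no variable occurs with both signs. After negating some variables, which does not change $V_\rho$, the formula belongs to class (b) with $p=\frac12$. Then $V_{\sqrt3}(g)\le V_{2\sqrt2-1}(g)\le1$.

Otherwise there are clauses $x\vee u$ and $\bar x\vee v$, where $u$ and $v$ are literals. We have $u\ne v$, since $g$ does not imply $u$. Now $g_0$ implies $u$ and $g_1$ implies $v$, so by induction $|g_0|^2,|g_1|^2\le\kappa$. There are three cases.

*Case 1: $x$ occurs in a third clause.* By symmetry let that clause be $x\vee u'$. We have $u'\ne\bar u$, since $g$ does not imply $x$. So $g_0$ implies literals on two different variables, and $|g_0|^2\le\kappa^2$. By (3) and Cauchy–Schwarz,

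$$|g|^2\le\kappa^2\left(1+\kappa+2\theta\sqrt\kappa\right)<0.467\,(1+0.684+2\cdot0.268\cdot0.827)<1 .$$

In the other two cases we show that $\langle g_0,g_1\rangle\ge-\kappa\theta$. This suffices, because (3) then gives $|g|^2\le2\kappa^2(1+\theta^2)=1$.

*Case 2: $v=\bar u$.* Here $g_0=uG_0$ and $g_1=\bar uG_1$, where $G_0$ and $G_1$ are $2$-CNFs on the remaining variables. By induction they have norm at most $1$. Hence

$$\langle g_0,g_1\rangle=-\kappa\theta\,\langle G_0,G_1\rangle\ge-\kappa\theta .$$

*Case 3: $x$ occurs in no third clause, and $u,v$ are on different variables.* Let $G$ be the AND of the clauses that do not involve $x$. Let $A,B,C$ be its restrictions to $(u,v)=(1,1),(1,0),(0,1)$, respectively. By induction each has norm at most $1$. We have

$$g_0=u\,(vA+\bar vB),\qquad g_1=v\,(uA+\bar uC).$$

Expanding the inner product, and using $\langle a,b\rangle\ge-\frac14|a-b|^2$, we get

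$$\langle g_0,g_1\rangle=\kappa^2\langle A-\theta B,\;A-\theta C\rangle\ge-\tfrac14\kappa^2\theta^2|B-C|^2\ge-\kappa^2\theta^2\ge-\kappa\theta .$$

This completes the induction. $\Box$
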